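\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\allowdisplaybreaks

\title{On the Key Size in the General Bounded Storage Model:
Sparse XOR Ciphers with Logarithmic Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

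\begin{document}
\maketitle

\begin{abstract}
In Maurer's cipher for the bounded storage model, a public random string is cut into $k$ rows of $n$ bits, each row is rotated by a secret amount, and the rows are XORed. The published security proofs use independent rotations, which cost $k\log n$ key bits. We prove that the rotations can be taken from a walk on a constant-degree expander, so that $\log n+O(k)$ key bits suffice. Fix $\gamma<1$ and $0<R<1-\gamma$. For messages of $m\le Rn$ bits and large $n$, an adversary who stores any $\gamma kn$ classical bits and later learns the key has advantage at most $m2^{-\Omega(k)}$.

The same analysis yields an explicit cipher that encrypts $m$ bits with advantage at most $\epsilon$ against $\gamma N$ stored bits, using a string of any length $N\ge m/R+O(L)$, where $L=\log(m/\epsilon)$. Its key has $\log N+O(L)$ bits, it reads $m/R+O(L)$ bits of the string, and each pad bit is the XOR of $O(L)$ of them. Among ciphers whose pad is linear in the string, the key size and the number of terms per bit are optimal up to constant factors for $\epsilon<1/4$, and $R$ cannot exceed $1-\gamma$ as $\epsilon\to0$. In particular, for sources of constant entropy rate, we obtain explicit strong extractors for any fixed fraction of the entropy whose seed length and locality both have optimal order.

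\emph{Index Terms--} Information-theoretic secrecy, bounded storage model, expander walks, sparse extractors.
\end{abstract}

\section{Introduction}
The one-time pad \cite{Vernam} hides a message from every adversary, and Shannon showed that such secrecy requires a key as long as the message \cite{Shannon}. Maurer's bounded storage model \cite{Maurer} avoids this requirement by limiting the adversary's memory. A random string of $N$ bits is broadcast, and the adversary keeps at most $\gamma N$ bits of information about it, where $\gamma<1$. Alice and Bob use a short secret key to derive an $m$-bit pad from the string. The pad must remain secret, up to an advantage $\epsilon$, even if the key is disclosed after the broadcast.

Maurer's protocol arranges the string in $k$ rows of length $n$, rotates each row by a secret amount, and XORs the rows. He analyzed it for adversaries that keep original bits of the string. Other protocols were later proved secure against arbitrary recording functions \cite{CM,ADR}. Dziembowski and Maurer \cite{DM} then treated a version of the original protocol with lengthened, non-cyclic rows. Moltafet, Sadjadpour, and Rezki \cite{MSR} returned to the cyclic protocol, emphasizing its simplicity and the sizes of its key and random string. Their paper is our starting point, although we do not use its theorem (see Remark~\ref{rem-range}). In \cite{Maurer,DM,MSR} the $k$ shifts are independent. Since $k$ must be of order $\log(m/\epsilon)$, the key has order $\log n\cdot\log(m/\epsilon)$ bits. Moreover, the pad is at most a $1/k$ fraction of the string.

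Lu \cite{Lu} observed that strong randomness extractors give secure protocols in this model. For $m\le N^{1-\Omega(1)}$, he obtained a key of $O(\log^2(N/\epsilon)/\log N)$ bits, with pad bits that are short parities. Vadhan \cite{Vadhan} reduced the key to $O(\log(N/\epsilon))$ bits, and the number of bits read to $O(m+\log(1/\epsilon))$, by applying a general-purpose extractor to a sample of the string. His method gives no guarantee that an individual pad bit depends on few of the sampled bits. We call the largest number of string bits on which a pad bit depends, for a fixed key, the \emph{locality}. Extractors with seeds of optimal order \cite{GUV} are now available with nearly linear running time \cite{DR} and, at constant entropy rate, with security against quantum side information \cite{CW}. These results do not provide logarithmic locality.

Bogdanov and Guo \cite{BG} showed that random sparse matrices are extractors, and that logarithmic locality is the right order for extracting $\Theta(N)$ bits. Their seeds are longer than the source, and they asked for explicit sparse families with short seeds. At constant entropy rate and polynomially small error, De and Trevisan \cite{DT} and Cheng and Li \cite{CL} obtained seeds of $O(\log N)$ bits with polylogarithmic locality and $N^{\Omega(1)}$ output bits. The work closest to ours is that of Papakonstantinou, Woodruff, and Yang \cite{PWY}. They rotate the rows independently and hash the columns, which gives $\Omega(N)$ output bits with locality $O(\log(N/\epsilon))$. Their seed has $O(\log N\cdot\log(N/\epsilon))$ bits, for the same reason as Maurer's key.

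In this paper, we show that the rotations need not be independent. Fix $\gamma<1$ and $0<R<1-\gamma$, and consider classical adversaries. For $m\le Rn$ and large $n$, Maurer's protocol is secure when its rotations come from an expander walk, so each additional row costs only a constant number of key bits (Theorem~\ref{th-maurer}). By hashing the columns, we then obtain a protocol with a key of $\log N+O(\log(m/\epsilon))$ bits and locality $O(\log(m/\epsilon))$ that needs only $m/R+O(\log(m/\epsilon))$ bits of random string (Theorem~\ref{th-main}). Theorem~\ref{th-lower} gives matching lower bounds for ciphers with linear pads. To our knowledge, no earlier explicit extractor combines $\Omega(N)$ output bits with seed length and locality $O(\log(N/\epsilon))$. This answers the question of \cite{BG} for sources of constant entropy rate, provided that an arbitrarily small constant fraction of the entropy may be lost.

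The difficulty is that fixing one rotation leaves only a constant number of choices for the next. We therefore never fix a rotation. We regard the adversary's advantage as a function of the random string and bound a moment of order $\Theta(n)$, one row at a time. On each row the adversary induces a next-bit predictor. If this predictor makes many errors, we delete the rotations at which it errs, which can only increase the advantage. If it makes few errors, the row is compressible. This is very unlikely, even after we confine the rotation to a short interval and reveal the part of the row that matters for that interval. After all rows have been treated, it remains to bound the probability that the rotations lie in a product of sets, and expander walks control exactly this.

This moment argument is the new ingredient. Counting strings through the errors of a predictor is a standard device, and it is related to the guessing game of \cite{DM}. Expander walks were used to derandomize XOR lemmas in \cite{IW,Lu,DT}, where combinatorial designs supply the multiple output bits. Hashing the columns of shifted rows is taken from \cite{PWY} (see also \cite{HRV}), repeated extraction from \cite{WZ}, and the preliminary sampling step from \cite{NZ,Vadhan}.

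\subsection{Organization}
Section~\ref{sec-results} describes the protocols and states the results. Section~\ref{sec-proof} proves security, and Section~\ref{sec-concl} concludes. The lemmas and the lower bounds are proved in the Appendix.

\subsection{Notation}
Logarithms have base $2$, $h$ is the binary entropy function, and $f_+=\max\{f,0\}$. The mean of a function $f$ on $\Zn$ is $\bar f$. Positions within a row are reduced modulo the length of that row. Products of binary vectors and matrices are taken over $\mathbb{F}_2$. All random variables are classical and take finitely many values.

For $V\in\{0,1\}^r$, let $\Delta(V\mid T)$ be the statistical distance between $(V,T)$ and $(U,T)$, where $U$ is uniform and independent of $T$. The conditional min-entropy \cite{DORS} is
\[
H_\infty(\ba\mid E)=-\log\sum_e\max_x\Pr(\ba=x,E=e).
\]
We use the following standard facts.
\begin{itemize}
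\item[(F1)] $H_\infty(\ba\mid E)$ falls by at most $r$ if an $r$-bit variable is added to $E$, or if $r$ coordinates of $\ba$ are deleted. Adding to $E$ a variable independent of $(\ba,E)$ does not change it.
\item[(F2)] $\Delta(V_1,\ldots,V_s\mid T)\le\sum_i\Delta(V_i\mid V_1,\ldots,V_{i-1},T)$, and $\Delta(V\mid\varphi(T))\le\Delta(V\mid T)$ for every function $\varphi$.
\item[(F3)] $\Delta(V\mid T)\le\sum_{a\ne0}\Delta(a\cdot V\mid T)$, by Fourier inversion.
\end{itemize}

\section{The Protocols and Main Results}\label{sec-results}
Alice and Bob share a uniform secret key $\bY\in\{0,1\}^d$ and observe an independent uniform string $\ba\in\{0,1\}^N$. Both compute a pad $\bX\in\{0,1\}^m$ from $(\ba,\bY)$. Alice sends $\mathbf{C}=\bM\oplus\bX$, and Bob recovers $\bM=\mathbf{C}\oplus\bX$.

\subsection{The Protocols}
We need only one property of the rotations.

\begin{definition}
A random vector $\bZ=(Z_1,\ldots,Z_k)\in\Zn^k$ is \emph{$\mu$-hitting} if, for all functions $f_1,\ldots,f_k:\Zn\to[0,1]$,
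\begin{align}\label{eq-hit}
\E\prod_{j=1}^k f_j(Z_j)\le\prod_{j=1}^k(\bar f_j+\mu).
\end{align}
\end{definition}

The next two lemmas are known in substance. The first is the hitting property of expander walks \cite{AFWZ,HLW}, and the second is the linear-size hashing of \cite{IKOS,DI}.

\begin{lemma}\label{lem-walk}
For all $n,k\ge1$ and $0<\mu\le1/2$, a $\mu$-hitting vector in $\Zn^k$ can be generated from $\log n+O(k\log(1/\mu))$ uniform bits, in time polynomial in that number of bits.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-walk}.
\end{proof}

\begin{lemma}\label{lem-hash}
For all $1\le r\le k$, a random $r\times k$ binary matrix $\bG$ can be generated in polynomial time from $O(k)$ uniform bits so that $\bG^{\mathsf T}a$ is uniform for every nonzero $a\in\{0,1\}^r$, and multiplication by any fixed value of $\bG$ takes $O(k)$ two-input XOR gates.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-hash}.
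\end{proof}

\subsubsection{Protocol I}
Let $N=kn$ and cut $\ba$ into rows $\ba^{(1)},\ldots,\ba^{(k)}$ of length $n$. The key is used to generate $\bZ$ by Lemma~\ref{lem-walk}. The pad is given by Maurer's formula,
\begin{align}\label{eq-maurer}
X_i=\bigoplus_{j=1}^k\ba^{(j)}[Z_j+i-1],\qquad 1\le i\le m.
\end{align}

\subsubsection{Protocol II}
Given $0<\gamma<1$, $0<R<1-\gamma$, $m\ge1$, and $0<\epsilon\le1/2$, put
\begin{gather}\nonumber
L=\log\frac m\epsilon,\qquad \eta=\frac{1-\gamma-R}{7},\qquad \mu=\Big(\frac\eta5\Big)^6,\qquad k=\Big\lceil\frac{288L}{\eta^3}\Big\rceil,\qquad r=\Big\lfloor\frac{\eta^3k}{144}\Big\rfloor,\\
n=\max\Big\{\Big\lceil\frac m{Rk}\Big\rceil,\Big\lceil\frac{18}{\eta^2}\Big\rceil\Big\},\qquad w=\lfloor\eta n\rfloor,\qquad \tau=\Big\lceil\frac m{rw}\Big\rceil,\qquad n_0=\Big\lfloor\frac Nk\Big\rfloor.\label{eq-par}
\end{gather}
The protocol is defined whenever $N\ge kn$, and it is given in Algorithm~\ref{alg}.

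\begin{algorithm}[t]
From disjoint parts of $\bY$, generate $\mu$-hitting vectors $\bZ^{(0)}\in\mathbb{Z}_{n_0}^k$ and $\bZ^{(1)},\ldots,\bZ^{(\tau)}\in\Zn^k$ by Lemma~\ref{lem-walk}, and $r\times k$ matrices $\bG^{(1)},\ldots,\bG^{(\tau)}$ by Lemma~\ref{lem-hash}\;
Cut the first $kn_0$ bits of $\ba$ into rows $\ba^{(1)},\ldots,\ba^{(k)}$ of length $n_0$\;
During the broadcast, keep the short rows $\br^{(j)}[u]=\ba^{(j)}[Z^{(0)}_j+u]$, $0\le u<n$\;
\For{$s=1$ \KwTo $\tau$}{
\For{$i=0$ \KwTo $w-1$}{
Append the $r$-bit block $\bG^{(s)}\big(\br^{(1)}[Z^{(s)}_1+i],\ldots,\br^{(k)}[Z^{(s)}_k+i]\big)^{\mathsf T}$\;
If at least $m$ bits have been produced, return the first $m$ as $\bX$\;
}}
\caption{Computation of the pad in Protocol II}\label{alg}
\end{algorithm}

\subsubsection{Attack Model}
The adversary is computationally unbounded and acts in two phases.
\begin{itemize}
\item \textbf{Phase I}: He sees all of $\ba$ and stores $\bz=A_1(\ba)$, where $A_1:\{0,1\}^N\to\{0,1\}^\beta$ is arbitrary and $\beta=\lfloor\gamma N\rfloor$.
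\item \textbf{Phase II}: He receives the key and the ciphertext, and he outputs a bit $A_2(\bz,\bY,\mathbf{C})$.
\end{itemize}
His \emph{advantage} for two fixed messages $\bM^0,\bM^1$ is
\[
\big|\Pr\big(A_2(\bz,\bY,\bM^1\oplus\bX)=1\big)-\Pr\big(A_2(\bz,\bY,\bM^0\oplus\bX)=1\big)\big|.
\]
Randomized adversaries gain nothing, since their coins can be fixed. By the triangle inequality, the advantage is at most $2\Delta(\bX\mid\bY,\bz)$. By (F1), $H_\infty(\ba\mid\bz)\ge(1-\gamma)N$.

\subsection{Main Results}
\begin{theorem}\label{th-maurer}
Let $\gamma,\eta\in(0,1)$, $n\ge18/\eta^2$, and $1\le m\le(1-\gamma-2\eta)n$. If $\bZ$ is $(\eta/5)^6$-hitting, then the advantage of every adversary against the pad \eqref{eq-maurer} is at most
\[
m\,2^{-\eta^3k/72}.
\]
In particular, for fixed $\eta$ and any $\epsilon\le1/2$, Protocol I has advantage at most $\epsilon$ with $k=O(\log(m/\epsilon))$ rows and a key of $\log n+O(\log(m/\epsilon))$ bits.
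\end{theorem}

\begin{remark}\label{rem-range}
When $n$ is a power of two, the limit $(1-\gamma)n$ on the message length cannot be raised, whatever the distribution of $\bZ$. Let $m\le n$, and let $v$ be the coefficient vector of $(1+x)^{m-1}$. Since $x^n-1=(1+x)^n$ over $\mathbb{F}_2$, the cyclic shifts of $v$ span a space of dimension $n-m+1$. An adversary who stores the inner products of each row with a basis of this space knows $\bigoplus_i v_{i-1}X_i$ for every key. As $v_0=1$, he has advantage $1$ using $k(n-m+1)$ bits. Thus the bound of \cite[Theorem~1]{MSR}, stated for $\gamma=0.45$ and $m<n$, also requires a further restriction on $m$.
\end{remark}

\begin{theorem}\label{th-main}
For all $0<\gamma<1$ and $0<R<1-\gamma$, there is a constant $\kappa=(R(1-\gamma-R))^{-O(1)}$ with the following property. Let $m\ge1$, $0<\epsilon\le1/2$, $L=\log(m/\epsilon)$, and $N\ge m/R+\kappa L$. Then Protocol II is defined, and:
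\begin{enumerate}
\item[(i)] the key has at most $\log N+\kappa L$ bits;
\item[(ii)] at most $m/R+\kappa L$ bits of $\ba$ are read;
\item[(iii)] for every fixed key, each pad bit is the XOR of at most $\kappa L$ bits of $\ba$, each bit of $\ba$ enters at most $\kappa L$ pad bits, and the whole pad is computed by at most $\kappa(m+L)$ XOR gates;
\item[(iv)] the advantage of every adversary is at most $\epsilon$. More generally, $\Delta(\bX\mid\bY,E)\le\epsilon/2$ for every pair $(\ba,E)$ that is independent of $\bY$ and satisfies $H_\infty(\ba\mid E)\ge(1-\gamma)N$.
\end{enumerate}
\end{theorem}

Part (iv) says that the pad is a strong extractor with seed $\bY$. Taking $\gamma=1-\delta$ and $R=(\delta+\delta')/2$ gives the following statement.

\begin{corollary}
For fixed $0<\delta'<\delta<1$, there is $c>0$ such that, for all large $N$ and all $2^{-cN}\le\epsilon\le1/2$, there is an explicit strong extractor for $N$-bit sources of min-entropy $\delta N$ with error $\epsilon$, output length $\lfloor\delta'N\rfloor$, and seed length $O(\log(N/\epsilon))$. For each seed, it is a binary matrix with $O(\log(N/\epsilon))$ ones in every row and column.
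\end{corollary}

Lower bounds of the following kinds are known for extractors \cite{RT,Vadhan,BG}. We give versions that apply directly to the attack model above.

\begin{theorem}\label{th-lower}
Let $\gamma N$ be a positive integer. Suppose that $\bX=\Phi_{\bY}\ba$, where each binary matrix $\Phi_y$, $y\in\{0,1\}^d$, has at most $t$ nonzero columns and at most $\lambda$ ones per row. If every adversary has advantage at most $\epsilon<1/4$, then:
\begin{enumerate}
\item[(i)] $d\ge\log(\gamma N/(2\epsilon))$;
\item[(ii)] $t\ge(1-2\epsilon)m/(1-\gamma)$;
\item[(iii)] $\lambda(4/\gamma)^{2\lambda}>m$, and either $\lambda>\gamma N/2$ or $(4/\gamma)^\lambda\ge1/(4\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-lower}.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{th-main} we have $m,L\le N$. For fixed $\gamma$ and $R$, large $N$, and $\epsilon<1/4$, Theorem~\ref{th-lower} therefore gives $d=\Omega(\log N+L)$ and $\lambda=\Omega(L)$. Hence the key size and the locality of Protocol II are optimal up to constant factors. As $\epsilon\to0$, its rate $R$ can be arbitrarily close to the best possible. Our constants are large, and we make no claim about practical parameter sizes.
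\end{remark}

\section{Proof of Security}\label{sec-proof}
We first show that one parity of a column cannot be predicted from the preceding columns. Both theorems then follow by hybrid arguments. For a $k\times n$ array $\ba$, rotations $\bZ$, and an integer $w\ge0$, write
\[
\bV_i=\big(\ba^{(1)}[Z_1+i],\ldots,\ba^{(k)}[Z_k+i]\big),\qquad \bW_i=(\bV_{i-w},\ldots,\bV_{i-1}).
\]

\begin{proposition}[Parity security]\label{prop}
Let $0<\eta<1$ and $n\ge18/\eta^2$. Let $\bZ\in\Zn^k$ be $(\eta/5)^6$-hitting, and let $\bJ\in\{0,1\}^k$ be either the all-ones vector or uniform. Suppose that $(\ba,E)$, $\bZ$, and $\bJ$ are independent and that $H_\infty(\ba\mid E)\ge k(w+2\eta n)$. Then, for every $i$,
\[
\Delta(\bJ\cdot\bV_i\mid\bW_i,\bZ,\bJ,E)\le\tfrac12\,2^{-\eta^3k/72}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop}}
The entropy assumption forces $w<n$. Rotating every row by $i$ preserves min-entropy, so we may take $i=0$. Put
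\begin{align}\label{eq-const}
\theta=\frac{\eta^2}{9},\qquad \ell=\lceil\theta n\rceil,\qquad q=\frac{8n}{\theta},\qquad \nu=2^{\,h(\theta)n+w+\ell-n},\qquad \mu=\Big(\frac\eta5\Big)^6.
\end{align}
Then $\theta n\ge2$ and $\mu\le\theta^3/16$. Since $h(\theta)\le2\sqrt\theta$, we also have $h(\theta)+3\theta\le\eta$.

The following lemma treats a single row.

\begin{lemma}\label{lem-row}
Let $x\in\{0,1\}^{\Zn}$ be uniform. For each $u\in\Zn$, let $a_u$ and $b_u$ be arbitrary real functions of $(x[u-w],\ldots,x[u-1])$, and put $f_u=a_u+(-1)^{x[u]}b_u$. For $c\in\Zn$ and $\mathcal S\subseteq\Zn$, define
\[
f=\sum_{u\in\Zn}f_u,\qquad f^{[c]}=\frac n\ell\sum_{u=c}^{c+\ell-1}f_u,\qquad f^{\mathcal S}=f-\sum_{u\in\mathcal S}(-1)^{x[u]}b_u.
\]
Then, with the parameters \eqref{eq-const},
\[
\E f_+^q\le\frac\nu n\sum_{c\in\Zn}\E\big(f^{[c]}\big)_+^q+\sum_{|\mathcal S|\ge\theta n}\E\big(f^{\mathcal S}\big)_+^q.
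\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app-row}.
\end{proof}

To apply the lemma to every row, we record its two operations as weights on the rotations. Fix a function $g$ of $(\bW_0,\bZ,\bJ)$ with values in $[-1,1]$. Let $\omega=(\omega_1,\ldots,\omega_k)$, where $\omega_j:\Zn\times\{0,1\}\to[0,\infty)$. For a fixed $k\times n$ array $x$, let $\bV_0(x)$ and $\bW_0(x)$ be the columns formed from $x$ and $\bZ$, and define
\begin{align}\label{eq-F}
F_\omega(x)=\E_{\bZ,\bJ}\Big[(-1)^{\bJ\cdot\bV_0(x)}\,g\big(\bW_0(x),\bZ,\bJ\big)\prod_{j=1}^k\omega_j(Z_j,J_j)\Big].
\end{align}
Let $\mathcal M(\omega)=\E_x(F_\omega(x))_+^q$ for uniform $x$. We write $\mathbf 1$ for the tuple in which every weight is identically $1$. Our goal is the bound
\begin{align}\label{eq-moment}
\mathcal M(\mathbf 1)\le2^{-k(n-w-\eta n)}.
\end{align}

Let $\mathcal O$ be the following list of weights. Each weight $\varphi$ comes with a coefficient $p(\varphi)$ and a number $\psi(\varphi)$.
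\begin{itemize}
\item For each $c\in\Zn$, the \emph{interval weight} $\varphi(u,b)$ equals $n/\ell$ if $u\in\{c,\ldots,c+\ell-1\}$, and $0$ otherwise. Here $p(\varphi)=\nu/n$ and $\psi(\varphi)=1+\theta^2/16$.
\item For each $\mathcal S\subseteq\Zn$ with $|\mathcal S|\ge\theta n$, the \emph{deletion weight} $\varphi(u,b)$ equals $0$ if $u\in\mathcal S$ and $b=1$, and $1$ otherwise. Here $p(\varphi)=1$ and $\psi(\varphi)=1-\theta/4$.
\end{itemize}
None of these weights depends on $x$.

Suppose that $\omega_j\equiv1$, while the other weights are arbitrary, and fix all rows of $x$ except row $j$. Split the expectation in \eqref{eq-F} according to the value of $(Z_j,J_j)$. The event $\{Z_j=u,J_j=0\}$ contributes a term $a_u$, and the event $\{Z_j=u,J_j=1\}$ contributes a term $(-1)^{x^{(j)}[u]}b_u$. Both $a_u$ and $b_u$ depend on row $j$ only through positions $u-w,\ldots,u-1$. This step requires no independence among the rotations.

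Thus $F_\omega$ has the form $f$ of Lemma~\ref{lem-row}. The functions $f^{[c]}$ and $f^{\mathcal S}$ are obtained by replacing $\omega_j$ with the corresponding interval and deletion weights. Applying the lemma and averaging over the other rows, we get
\[
\mathcal M(\omega)\le\sum_{\varphi\in\mathcal O}p(\varphi)\,\mathcal M(\omega_1,\ldots,\omega_{j-1},\varphi,\omega_{j+1},\ldots,\omega_k).
\]
Using this for $j=1,\ldots,k$ in turn gives
\begin{align}\label{eq-expand}
\mathcal M(\mathbf 1)\le\sum_{\omega\in\mathcal O^k}\mathcal M(\omega)\prod_{j=1}^kp(\omega_j).
\end{align}

Next, we bound $\mathcal M(\omega)$ for $\omega\in\mathcal O^k$. The coordinates of $\bJ$ are independent, so for every $x$,
\[
|F_\omega(x)|\le\E_{\bZ}\prod_{j=1}^k\hat\omega_j(Z_j),\qquad\text{where }\hat\omega_j(u)=\E_{J_j}\omega_j(u,J_j).
\]
We apply \eqref{eq-hit}. For an interval weight, $\hat\omega_j$ is $n/\ell$ times an indicator of mean $\ell/n$. It contributes the factor
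\[
\frac n\ell\Big(\frac\ell n+\mu\Big)\le1+\frac\mu\theta\le1+\frac{\theta^2}{16}.
\]
For a deletion weight, $\hat\omega_j$ takes values in $[0,1]$ and has mean at most $1-\theta/2$, because $\Pr(J_j=1)\ge1/2$. It contributes at most $1-\theta/2+\mu\le1-\theta/4$. Hence $\mathcal M(\omega)\le\prod_j\psi(\omega_j)^q$, and \eqref{eq-expand} yields
\begin{align*}
\mathcal M(\mathbf 1)^{1/k}&\le\nu\,(1+\theta^2/16)^q+2^n(1-\theta/4)^q\\
&\stackrel{(a)}\le\nu\,2^{\theta n}+2^{-n}
\stackrel{(b)}\le2^{\,w-n+(h(\theta)+2\theta)n+2}
\stackrel{(c)}\le2^{\,w-n+\eta n}.
\end{align*}
Here $(a)$ uses $(1+\theta^2/16)^q\le e^{\theta n/2}$ and $(1-\theta/4)^q\le e^{-2n}$. Step $(b)$ uses $\nu\ge2^{-n}$ and $\ell\le\theta n+1$. Step $(c)$ uses $\theta n\ge2$ and $h(\theta)+3\theta\le\eta$. This proves \eqref{eq-moment}.

Finally, we pass from the uniform array to $(\ba,E)$. For each value $e$ of $E$, let $g_e$ be the sign of the conditional expectation of $(-1)^{\bJ\cdot\bV_0}$ given $(\bW_0,\bZ,\bJ)$ and $E=e$. Extend it by $0$ to arguments of probability zero. Let $F^e$ be the function $F_{\mathbf 1}$ formed with $g=g_e$. Then
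\begin{align*}
2\Delta(\bJ\cdot\bV_0\mid\bW_0,\bZ,\bJ,E)&=\sum_{e,x}\Pr(\ba=x,E=e)\,F^e(x)\\
&\stackrel{(a)}\le\Big(\sum_e\max_{x'}\Pr(\ba=x',E=e)\sum_x\big(F^e(x)\big)_+^q\Big)^{1/q}\\
&\stackrel{(b)}\le\Big(2^{-k(w+2\eta n)}\,2^{kn}\,2^{-k(n-w-\eta n)}\Big)^{1/q}=2^{-\eta kn/q}.
\end{align*}
Step $(a)$ follows from Jensen's inequality, and $(b)$ follows from \eqref{eq-moment} and the entropy assumption. Since $q=72n/\eta^2$, the proposition follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{th-maurer}}
Apply Proposition~\ref{prop} with $E=\bz$, $w=m-1$, and $\bJ$ the all-ones vector. Its entropy assumption holds because $(1-\gamma)kn\ge k(m+2\eta n)$. We have $X_i=\bJ\cdot\bV_{i-1}$, and $X_1,\ldots,X_{i-1}$ are functions of $\bW_{i-1}$. Given $\bZ$, the key $\bY$ is independent of $(\ba,\bz)$. Therefore, by (F2),
\[
2\Delta(\bX\mid\bY,\bz)=2\Delta(\bX\mid\bZ,\bz)\le m\,2^{-\eta^3k/72}.
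\]
For the last assertion, take $k=\lceil72\eta^{-3}\log(m/\epsilon)\rceil$ and use Lemma~\ref{lem-walk}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th-main}}
The following form of the sampling lemma of \cite{NZ,Vadhan} shows that the short rows retain almost the full entropy rate.

\begin{lemma}\label{lem-sample}
Let $0<\eta<1$ and $1\le n\le n_0$. Let $\ba$ be a $k\times n_0$ array with $H_\infty(\ba\mid E)\ge\delta kn_0$, and let $\bZ\in\mathbb{Z}_{n_0}^k$ be $(\eta/5)^6$-hitting and independent of $(\ba,E)$. Put $\br^{(j)}[u]=\ba^{(j)}[Z_j+u]$ for $0\le u<n$. Then there is a $k\times n$ array $\br_*$ such that $(\br_*,E,\bZ)$ is within statistical distance $2e^{-\eta^3k/10}$ of $(\br,E,\bZ)$, and
\[
H_\infty(\br_*\mid E,\bZ)\ge(\delta-3\eta)kn.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app-sample}.
\end{proof}

We begin with the costs. From \eqref{eq-par} and $L\ge1$,
\[
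m\le Rkn,\qquad kn\le\frac mR+\frac{19k}{\eta^2},\qquad r\ge\frac{\eta^3k}{288},\qquad w\ge\frac{\eta n}2,\qquad \tau\le\Big\lceil\frac{576}{\eta^4}\Big\rceil.
\]
For a suitable $\kappa$, the second inequality gives $kn\le m/R+\kappa L\le N$. So the protocol is defined and (ii) holds. By Lemmas~\ref{lem-walk} and~\ref{lem-hash}, the key has at most
\[
\log n_0+\tau\log n+O\big(\tau k\log(1/\eta)\big)
\]
bits. Since $\log n=O(L+\log(1/(R\eta)))$, this proves (i).

Each pad bit is the XOR of at most $k$ bits of $\ba$. In each round, a bit of $\ba$ lies in at most one column, so it enters at most $\tau r=O(k/\eta)$ pad bits in total. The $\lceil m/r\rceil$ blocks take $O(k)$ gates each, which gives $O(m/\eta^3+k)$ gates. This proves (iii).

We now prove (iv). Fewer than $k$ bits of $\ba$ are discarded in step 2, and $n_0\ge1/\eta$. By (F1), the remaining array has min-entropy at least $(1-\gamma-\eta)kn_0$ given $E$. By Lemma~\ref{lem-sample}, we may replace $\br$ with an array $\br_*$ such that
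\begin{align}\label{eq-ent}
H_\infty(\br_*\mid E,\bZ^{(0)})\ge(1-\gamma-4\eta)kn=(R+3\eta)kn\ge m+3\eta kn.
\end{align}
The replacement changes $\Delta(\bX\mid\bY,E)$ by at most $2e^{-\eta^3k/10}\le2e^{-28L}\le\epsilon/4$. As in the proof of Theorem~\ref{th-maurer}, we identify the key with the vectors and matrices that it generates.

Consider round $s$. Let $E_s$ consist of $E$, $\bZ^{(0)}$, and the keys and outputs of the earlier rounds. These outputs have $(s-1)rw<m$ bits. So (F1) and \eqref{eq-ent} give
\[
H_\infty(\br_*\mid E_s)\ge3\eta kn\ge k(w+2\eta n).
\]
Moreover, $(\br_*,E_s)$, $\bZ^{(s)}$, and $\bG^{(s)}$ are independent.

Form $\bV_i$ and $\bW_i$ from $\br_*$ and $\bZ^{(s)}$. For $a\ne0$, we have $a\cdot\bG^{(s)}\bV_i=\bJ\cdot\bV_i$, where $\bJ=(\bG^{(s)})^{\mathsf T}a$ is uniform. Given $\bJ$, the matrix $\bG^{(s)}$ is independent of $(\br_*,E_s,\bZ^{(s)})$. For this parity, conditioning on $\bG^{(s)}$ is therefore the same as conditioning on $\bJ$. By (F3) and Proposition~\ref{prop},
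\[
\Delta\big(\bG^{(s)}\bV_i\mid\bW_i,\bZ^{(s)},\bG^{(s)},E_s\big)\le\tfrac12\,2^{\,r-\eta^3k/72}\le\tfrac12\,2^{-\eta^3k/144}\le\tfrac12\,2^{-2L}.
\]
The conditioning variables determine all earlier blocks, and the keys of later rounds are independent of every variable displayed. There are at most $m$ blocks. By (F2), their total distance is at most $\frac12m2^{-2L}\le\epsilon/4$.

Adding the cost of replacing $\br$ gives $\Delta(\bX\mid\bY,E)\le\epsilon/2$. Taking $E=\bz$ bounds the advantage by $\epsilon$. \hfill$\square$

\section{Conclusions}\label{sec-concl}
For message lengths up to any fixed fraction of $(1-\gamma)n$, the security of Maurer's protocol against arbitrary classical recording functions follows from the hitting property \eqref{eq-hit} of its rotations. Expander walks provide this property with $\log n+O(k)$ key bits. Together with sampling and column hashing, this gives a cipher whose key size and locality have optimal order and whose rate is arbitrarily close to $1-\gamma$.

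Two questions remain open. The predictor in Lemma~\ref{lem-row} uses the sign of a real number, and our proof does not cover quantum storage. Also, $\kappa$ grows polynomially in $1/(1-\gamma-R)$. Hence we do not obtain logarithmic seeds when the entropy rate, or the fraction of entropy lost, tends to zero.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem-walk}}\label{app-walk}
For every $a\ge1$, the Margulis--Gabber--Galil graph on $\mathbb{Z}_a^2$ is $8$-regular, its neighbors are given by fixed affine maps, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ \cite[Theorem~8.2]{HLW}.

Let $n'$ be the least power of $4$ with $n'\ge2n/\mu$. Take this graph on $n'$ vertices, labelled $0,\ldots,n'-1$. A power of it with exponent $O(\log(1/\mu))$ has a transition matrix $P$ with $\|P-\Pi\|\le\mu/2$. Here $\Pi$ is the projection onto the constant functions in $L^2$ of the uniform probability measure. Let $v_1,\ldots,v_k$ be a walk under $P$ from a uniform vertex, and put $Z_j=v_j\bmod n$. This uses the stated number of bits and the stated time.

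Given $f_1,\ldots,f_k$, put $\varphi_j(v)=f_j(v\bmod n)$. Each residue has at most $n'/n+1$ preimages, so the mean $b_j$ of $\varphi_j$ is at most $\bar f_j+\mu/2$. Let $D_j$ be multiplication by $\sqrt{\varphi_j}$. Then
\[
\E\prod_jf_j(Z_j)=\big\langle D_11,\,(D_1PD_2)(D_2PD_3)\cdots(D_{k-1}PD_k)\,D_k1\big\rangle.
\]
We have $\|D_j1\|=\sqrt{b_j}$. Writing $P=\Pi+(P-\Pi)$ and using the Cauchy--Schwarz inequality, we also have
\[
\|D_jPD_{j+1}\|\le\sqrt{b_jb_{j+1}}+\mu/2\le\sqrt{(b_j+\mu/2)(b_{j+1}+\mu/2)}.
\]
The expectation is therefore at most $\prod_j(b_j+\mu/2)\le\prod_j(\bar f_j+\mu)$.

\subsection{Proof of Lemma~\ref{lem-hash}}\label{app-hash}
Spielman \cite{Spielman} constructed explicit binary linear codes of constant rate and constant relative distance that can be encoded with a linear number of XOR gates. After padding with zeros, this gives a $K\times k$ matrix $B$ computed by $O(k)$ gates. Here $K=O(k)$ is a power of $4$, and $Bv$ has weight at least $c_0K$ for every $v\ne0$, with $c_0>0$ absolute.

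Take a constant power of the graph of Appendix~\ref{app-walk} on $K$ vertices, with normalized nontrivial eigenvalues smaller than $c_0$ in absolute value. By the expander mixing lemma, any two sets of at least $c_0K$ vertices are joined by an edge. Let $\mathbf Q$ be the $K\times K$ matrix that has independent uniform bits at the ordered pairs of adjacent vertices and zeros elsewhere. Let $\bG$ consist of the first $r$ rows of $B^{\mathsf T}\mathbf QB$.

For nonzero $a$ and $v$, with $a$ padded to length $k$, we have $a^{\mathsf T}\bG v=(Ba)^{\mathsf T}\mathbf Q(Bv)$. This is a nonempty sum of independent uniform bits. Every nonzero parity of $\bG^{\mathsf T}a$ is thus unbiased, so $\bG^{\mathsf T}a$ is uniform. The matrix $\mathbf Q$ uses $O(k)$ random bits and $O(k)$ gates. Reversing the circuit for $B$ computes $B^{\mathsf T}$ with $O(k)$ gates.

\subsection{Proof of Lemma~\ref{lem-row}}\label{app-row}
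Predict $x[u]$ to be $0$ if $b_u(x)\ge0$, and $1$ otherwise. This prediction depends only on the $w$ preceding bits. Let $\mathcal S(x)$ be the set of positions at which it is wrong.

Suppose first that $|\mathcal S(x)|\ge\theta n$. For $u\in\mathcal S(x)$ we have $(-1)^{x[u]}b_u(x)\le0$, and hence $f(x)\le f^{\mathcal S(x)}(x)$. The contribution of these strings to $\E f_+^q$ is therefore at most $\sum_{|\mathcal S|\ge\theta n}\E(f^{\mathcal S})_+^q$.

Now let $\mathcal B$ be the event $|\mathcal S(x)|<\theta n$. Each position lies in exactly $\ell$ cyclic intervals of length $\ell$, so $f=\frac1n\sum_cf^{[c]}$. By convexity,
\begin{align}\label{eq-bad}
\E\big[1_{\mathcal B}\,f_+^q\big]\le\frac1n\sum_{c\in\Zn}\E\big[1_{\mathcal B}\,(f^{[c]})_+^q\big].
\end{align}
The function $f^{[c]}$ depends only on the bits in $\mathcal I=\{c-w,\ldots,c+\ell-1\}$. We claim that $\mathcal B$ has conditional probability at most $\nu$ given any values of these bits.

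If $w+\ell\ge n$, then $\nu\ge1$ and there is nothing to prove. Otherwise, $x$ is determined by its bits in $\mathcal I$ together with $\mathcal S(x)$. Indeed, we can go around the cycle starting at $c+\ell$, compute each prediction from bits that are already known, and flip it exactly at the positions in $\mathcal S(x)$. There are at most $2^{h(\theta)n}$ sets of size less than $\theta n$, and there are $2^{n-w-\ell}$ equally likely completions. This proves the claim.

Each expectation on the right of \eqref{eq-bad} is thus at most $\nu\,\E(f^{[c]})_+^q$. Adding the two contributions proves the lemma.

\subsection{Proof of Lemma~\ref{lem-sample}}\label{app-sample}
Order the $kn_0$ positions. For a position $v$, an array $x$, and a value $e$, let $p_v(x,e)$ be the probability that $\ba_v=x_v$, given that $E=e$ and that $\ba$ agrees with $x$ before $v$. Set $p_v=1/2$ when this condition has probability zero. Define
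\[
\sigma_v=-\log\big((1-\eta/2)p_v+\eta/4\big),\qquad b=\log(4/\eta).
\]
Then $0\le\sigma_v\le b$. Also $p_v\le2^{\eta-\sigma_v}$, because $1-\eta/2\ge2^{-\eta}$.

The numbers $2^{-\sigma_v}$ are again conditional probabilities. So, for each $e$, the map $x\mapsto2^{-\sum_v\sigma_v}$ is a probability distribution. At most $2^{(\delta-\eta)kn_0}$ arrays $x$ can therefore violate
\begin{align}\label{eq-total}
\sum_v\sigma_v(x,e)\ge(\delta-\eta)kn_0.
\end{align}
By the entropy assumption, $(\ba,E)$ violates \eqref{eq-total} with probability at most $2^{-\eta kn_0}\le e^{-\eta^3k/10}$.

Fix $(x,e)$ satisfying \eqref{eq-total}. Put
\[
f_j(u)=\frac1{nb}\sum_{i=0}^{n-1}\sigma_{(j,u+i)}\in[0,1],\qquad \xi=\frac\eta b,\qquad \mu=\Big(\frac\eta5\Big)^6.
\]
Since $\eta b^2\le5$ on $(0,1)$, we have $\xi^2\ge\eta^3/5\ge8\mu$. By Hoeffding's lemma, the mean of $e^{-\xi f_j}$ is at most $e^{-\xi\bar f_j+\xi^2/8}$. This mean is also at least $1/3$, so adding $\mu$ multiplies it by at most $e^{3\mu}$. Hence \eqref{eq-hit} and Markov's inequality give
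\[
\Pr\Big(\sum_jf_j(Z_j)<\sum_j\bar f_j-\xi k\Big)\le e^{k(-\xi^2+\xi^2/8+3\mu)}\le e^{-\xi^2k/2}\le e^{-\eta^3k/10}.
\]

Let $\mathcal G$ be the event that neither failure occurs, and let $\mathcal T$ be the set of $kn$ positions selected by $\bZ$. On $\mathcal G$,
\[
\sum_{v\in\mathcal T}\sigma_v=nb\sum_jf_j(Z_j)\ge(\delta-2\eta)kn,\qquad\text{so}\qquad\prod_{v\in\mathcal T}p_v\le2^{-(\delta-3\eta)kn}.
\]
For any assignment $y$ to $\mathcal T$, summing out the free coordinates from last to first shows that $\sum_{x:\,x_{\mathcal T}=y}\prod_{v\notin\mathcal T}p_v(x,e)=1$. Consequently,
\[
\Pr(\br=y,\ \mathcal G\mid E=e,\bZ=z)\le2^{-(\delta-3\eta)kn}.
\]
For each $(e,z)$, redistribute the probability of the complement of $\mathcal G$ among the $2^{kn}$ values of $y$ without exceeding this bound. This is possible because $\delta\le1$. The resulting conditional distribution defines $\br_*$.

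\subsection{Proof of Theorem~\ref{th-lower}}\label{app-lower}
Say that a recording function \emph{exposes} the key $y$ if $a_y\cdot\Phi_y\ba$ is a function of $\bz$ for some $a_y\ne0$. On an exposed key, the adversary can output $a_y\cdot\bM$. On all other keys, let him output $0$. If a fraction $\pi$ of the keys is exposed, then for $\bM^0=0$ and a uniformly chosen $\bM^1$ his average advantage is $\pi/2$. Hence $\pi\le2\epsilon<1/2$. The same bound holds on average for a randomly chosen recording function.

For (i), store the first pad bit for $\min\{\gamma N,2^d\}$ different keys. This gives $\gamma N2^{-d}\le2\epsilon$.

For (ii), store the bits in a uniformly chosen set $\mathcal K$ of $\gamma N$ positions. A key $y$ is exposed if fewer than $m$ nonzero columns of $\Phi_y$ lie outside $\mathcal K$. By Markov's inequality, this happens with probability at least $1-(1-\gamma)t/m$, which must be at most $2\epsilon$.

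For (iii), put each position in $\mathcal K$ independently with probability $p=\gamma/4$. Store the bits in $\mathcal K$ if $|\mathcal K|\le\gamma N$, and store nothing otherwise. Fix a key $y$.

Suppose that $\lambda\le\gamma N/2$. The support of the first row of $\Phi_y$ lies in $\mathcal K$ with probability at least $p^\lambda$. Independently, $\mathcal K$ contains at most $\gamma N/2$ other positions with probability at least $1/2$. Thus $p^\lambda/2\le2\epsilon$, which is the second assertion.

For the first assertion, let $D$ be $m$ minus the rank of the columns of $\Phi_y$ outside $\mathcal K$. It is at least the number of rows supported in $\mathcal K$, so $\E D\ge mp^\lambda$. It depends on at most $m\lambda$ independent choices, each of which changes it by at most $1$. The Efron--Stein inequality gives $\operatorname{Var}D\le m\lambda/4$.

If $\lambda p^{-2\lambda}\le m$, then $\Pr(D=0)\le1/4$ by Chebyshev's inequality. Also $\Pr(|\mathcal K|>\gamma N)\le1/4$ by Markov's inequality. Every key would then be exposed with probability at least $1/2$, a contradiction.

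\end{document}
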